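# A threshold for first order maximizers in random copositive programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize $c^Tx$ subject to copositivity of $E-\sum_{i=1}^n x_iA_i$, where $E$ is the $k\times k$ all-ones matrix and $c,A_1,\dots,A_n$ are independent standard Gaussian data. As $k\to\infty$, uniformly for $n\le \sqrt k/\log k$, the probability of a first order maximizer is
$$\exp\Big(-\frac{\sqrt{3\pi}}2\,\frac{n^3}{k\sqrt{\log k}}\Big)+o(1).$$
The same formula holds for stable first order maximizers. When the exponent has a finite limit, $n$ minus the dimension of the minimal face of the dual solution is asymptotically Poisson. In the same range of $n$, we find a second, smaller threshold for the primal and dual solutions to be of first order simultaneously.

---

The order of a maximizer tells how quickly the objective deteriorates as one moves away from it. We ask how often the best order occurs for the pair
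$$(P)\quad \max\ c^Tx\ \text{ s.t. }\ B-Ax\in\mathcal K,\qquad\qquad (D)\quad \min\ \langle B,Y\rangle\ \text{ s.t. }\ A^*Y=c,\ Y\in\mathcal K^*.$$
Here $Ax=\sum_{i=1}^n x_iA_i$ and $A^*Y=(\langle A_i,Y\rangle)_{i=1}^n$.

**Definition 1.** A feasible point $\bar x$ is a *first order maximizer* if, for some $\gamma>0$, all feasible $x$ near $\bar x$ satisfy $c^T\bar x-c^Tx\ge\gamma\|x-\bar x\|$. It is *stable* if every program with data close enough to $(A,B,c)$ also has a first order maximizer. First order minimizers of $(D)$ are defined in the same way.

Let $G(Y)$ be the minimal face of $\mathcal K^*$ containing $Y$. We use two results of Dür, Jargalsaikhan and Still [DJS15, Corollary 4.12 and Theorem 4.9].

- **(F1)** If $(P)$ satisfies Slater's condition and has a first order maximizer, then some solution $Y$ of $(D)$ has $\dim G(Y)\ge n$.
- **(F2)** Let $\bar x$ be feasible and let $Y_j\in\mathcal K^*$ be orthogonal to $B-A\bar x$. If the vectors $A^*Y_j$ span $\mathbb R^n$ and $c=\sum_j y_jA^*Y_j$ with all $y_j>0$, then $\bar x$ is a first order maximizer.

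How common first order is depends on the cone.

- In linear programming, every unique maximizer is of first order.
- For a compact semi-algebraic convex feasible set, almost every $c$ gives at least quadratic growth at the maximizer [BDL11].
- In SDP, a nondegenerate first order maximizer forces $n$ to be a triangular number. Nondegenerate, strictly complementary primal and dual solutions are both of first order only in trivial cases [DJS15, Corollary 4.20 and Remark 4.30].
- For copositive programming, [DJS15] expect stable first order maximizers for every $n$.

We show that in a natural random copositive program such maximizers are typical, and we find the number of variables at which this ends.

Let $\mathcal K=\mathcal{COP}^k$ and $\mathcal K^*=\mathcal{CP}^k$, and let $B=E$ be the all-ones matrix. Take $c,A_1,\dots,A_n$ independent and standard Gaussian, with the trace inner product on $\mathcal S^k$. Thus diagonal entries have variance $1$ and off-diagonal entries have variance $1/2$. By rotation invariance, a fixed $c\ne0$ gives the same probabilities below. Put
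$$\lambda_k=\frac{\sqrt{3\pi}}2\,\frac{n^3}{k\sqrt{\log k}},\qquad \mu_k=\frac43\lambda_k\log k .$$

**Theorem 2.** *For this random program, let $k\to\infty$ and $1\le n=n(k)\le\sqrt k/\log k$.*

*(a) The probability that $(P)$ has a first order maximizer is $e^{-\lambda_k}+o(1)$. The same holds for a stable first order maximizer.*

*(b) If $\lambda_k\to\lambda<\infty$, then the dual solution $Y$ satisfies*
$$\Pr\big(\dim G(Y)=n-d\big)\to e^{-\lambda}\lambda^d/d!\qquad(d=0,1,2,\dots).$$

*(c) The probability that both $(P)$ and $(D)$ have first order solutions is $e^{-\mu_k}+o(1)$.*

The two thresholds are therefore $n\asymp k^{1/3}(\log k)^{1/6}$ and $n\asymp k^{1/3}(\log k)^{-1/6}$. We make no claim for $n>\sqrt k/\log k$.

The closest earlier work concerns $n=1$, where our program is a random standard quadratic program. Sparsity of its solutions was established in [CPZ13, CP21]. For Gaussian data, Chen [Che26] analyses the probability that the solution is a vertex of the simplex. We claim nothing new for $n=1$.

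For Gaussian SDP, Amelunxen and Bürgisser [AB15] compute the distribution of the rank of the solution. The transitions in [ALMT14] concern feasibility and boundedness over general cones, and not the order of a solution. Our starting point is a Kac–Rice type change of variables, in the tradition of [RS63, Bor87] for polyhedra and [AB15] for cones.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Psi=1-\Phi$. "With high probability" (w.h.p.) means with probability tending to $1$.

## 1 Optimal solutions in random conic programming

In this section $\mathcal K$ is any proper cone in a Euclidean space $V$ of dimension $m$, and $B\in\operatorname{int}\mathcal K$. The data $c,A_1,\dots,A_n$ are independent standard Gaussians.

Suppose $(P)$ has a maximizer $\bar x$. Since $0$ is strictly feasible and $c\neq0$, we have $\bar x\ne0$, and $(D)$ has a complementary solution $Y$. Set
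$$\tau=1/\|\bar x\|,\quad \theta=\tau\bar x,\quad X=\tau B-A\theta,\quad M=Y-X,\quad \rho=\langle B,Y\rangle,\quad v=\|c\|/\rho .$$
Events involving these quantities always include solvability of $(P)$. Complementarity gives
$$\tau\rho=\theta^Tc\le\|c\|,\qquad\text{hence}\qquad \tau\le v. \tag{1}$$

**Lemma 3.** *Almost surely, $\bar x$ and $Y$ are unique whenever $(P)$ is solvable. If $c$ is a positive multiple of the first unit vector, then*
$$v=\max\{\langle A_1,Z\rangle: Z\in\mathcal K^*,\ \langle B,Z\rangle=1,\ \langle A_i,Z\rangle=0\ (2\le i\le n)\}. \tag{2}$$

**Proof.** Almost every linear functional has at most one maximizer on a fixed closed convex set, by almost everywhere differentiability of the support function. This proves uniqueness of $\bar x$.

For $Y$, rotate $c$ into the stated position. The substitution $Z=Y/\langle B,Y\rangle$ turns $(D)$ into (2). The same uniqueness argument now applies to the functional $A_1$. ∎

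Let $\Pi$ be the metric projection onto $\mathcal K^*$. By Moreau's decomposition, the formulas $Y=\Pi(M)$, $X=\Pi(M)-M$ give a bijection from $V$ onto the complementary pairs. For almost every $M$, the derivative $\Pi'=\Pi'(M)$ exists and is symmetric, with eigenvalues $\pi_1,\dots,\pi_m\in[0,1]$. Since $\Pi(aY-a'X)=aY$ for $a,a'\ge0$, we have
$$\Pi'Y=Y,\qquad \Pi'X=0 .$$

Fix an orthonormal eigenbasis. For $S\subseteq\{1,\dots,m\}$, let $V_S$ be the span of the corresponding eigenvectors and $B_S$ the projection of $B$ onto $V_S$. Put
$$\pi_S=\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i).$$
Let $\varphi_V$ be the standard Gaussian density on $V$.

**Proposition 4.** *The pair $(\tau,M)$ has the density*
$$f_n(\tau,M)=a_n\,\tau\,\varphi_V(\tau B-X)\,\frac{e^{-\tau^2\rho^2/2}}{(1+\|Y\|^2)^{(n+1)/2}}\sum_{|S|=n}\pi_S\big(\|B_S\|^2+\rho^2\big), \tag{3}$$
*whose total mass is the probability that $(P)$ is solvable. The constant $a_n$ depends only on $n$, and $a_{n+1}\ge\sqrt n\,a_n$.*

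*Moreover, almost surely, if the eigenvalue $1$ of $\Pi'$ has multiplicity $n$, then $A^*$ is injective on its eigenspace.*

**Proof.** Locally on the unit sphere, complete $\theta$ to a smooth orthonormal frame $\theta,o_2,\dots,o_n$. Map $(\theta,\tau,M,W_2,\dots,W_n)$ to the data defined by
$$A\theta=\tau B-X,\qquad Ao_l=W_l,\qquad c=A^*Y .$$
This is a locally Lipschitz map between spaces of dimension $mn+n$. The preimages of $(A,c)$ correspond to its primal-dual optimal pairs. By Lemma 3, almost all solvable data have exactly one preimage.

Writing $d\theta=\sum_l\xi_lo_l$, we obtain
$$(dA)\theta=(I-\Pi')dM+B\,d\tau-\sum_l\xi_lW_l,$$
$$(dA)o_l=dW_l-A\,do_l,\qquad dc-(dA)^*Y=A^*\Pi'dM .$$
As $\Pi'X=0$, the last vector has coordinates $\tau\langle B,\Pi'dM\rangle$ and $\langle W_l,\Pi'dM\rangle$ in the frame. Let $T$ be the $m\times n$ matrix with columns $B,W_2,\dots,W_n$, written in the eigenbasis, and let $T_S$ consist of its rows in $S$. The Jacobian is
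$$\tau\left|\det\begin{pmatrix}I-\Pi'&T\\ T^T\Pi'&0\end{pmatrix}\right|=\tau\sum_{|S|=n}\pi_S\det(T_S)^2. \tag{4}$$
If all $\pi_i<1$, this follows from a Schur complement and the Cauchy–Binet formula. The general case follows by continuity.

The Gaussian density of the data is
$$(2\pi)^{-n/2}\varphi_V(\tau B-X)\,e^{-\tau^2\rho^2/2}\prod_{l=2}^n\varphi_V(W_l)e^{-\langle W_l,Y\rangle^2/2}.$$
Each factor of the product is $(1+\|Y\|^2)^{-1/2}$ times the Gaussian density with covariance $(I+Y\otimes Y)^{-1}$. For independent $w_l\sim N(0,\Sigma)$ in $\mathbb R^n$ and fixed $h$,
$$\mathbb E\det(h,w_2,\dots,w_n)^2=(n-1)!\,\det(\Sigma)\,h^T\Sigma^{-1}h .$$
If $\pi_S\neq0$, then $Y\in V_S$. Hence the mean of $\det(T_S)^2$ is
$$(n-1)!\,\frac{\|B_S\|^2+\rho^2}{1+\|Y\|^2}.$$
The area formula and integration over $\theta$ give (3), with $a_n=2^{1-n/2}(n-1)!/\Gamma(n/2)$. In particular, $a_{n+1}/a_n=n/\mathbb E\|c\|\ge\sqrt n$.

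The points where (4) vanishes or is undefined have a null image. If the eigenvalue $1$ has multiplicity $n$, then (4) has a single term $S$, so $T_S$ is almost surely nonsingular. On $V_S$ we have $\langle A\theta,\cdot\rangle=\tau\langle B,\cdot\rangle$. This proves the last claim. ∎

## 2 Stable first order maximizers in copositive programming

We return to $\mathcal K=\mathcal{COP}^k$, $B=E$, and write $f_{k,n}$ for (3). We shall bound the probability of each value of $\dim G(Y)$ from below. The bounds add up to $1$, so no upper bounds are needed.

We compare with the *diagonal LP*, which keeps only the constraints $(Ax)_{ii}\le1$. It is the program of Section 1 for the cone $\mathbb R^k_+$.

**Lemma 5.** *Let $n\le\sqrt k$. Both for the copositive program and for the diagonal LP, w.h.p. the feasible set is compact and $k\Psi(\tau)\le2n\log k$.*

**Proof.** The LP feasible set contains the copositive one. By Wendel's theorem [Wen62], it is unbounded with probability $2^{1-k}\sum_{i<n}\binom{k-1}i=o(1)$. If it is bounded, the norm is maximal at a vertex.

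Any $n$ constraints determine a point $x$. Given these constraints, $x$ is feasible with probability $\Phi(1/\|x\|)^{k-n}$. So the probability of a vertex with $k\Psi(1/\|x\|)>2n\log k$ is at most $k^nk^{-2n(1-n/k)}=o(1)$. ∎

Consider the diagonal LP with $r$ variables, and let $y\in\mathbb R^r_+$ list its positive multipliers. Integrating (3) over the inactive constraints shows that $(\tau,y)$ has the density
$$\ell_r(\tau,y)=a_r\binom kr\tau\,\varphi(\tau)^r\Phi(\tau)^{k-r}\,\frac{e^{-\tau^2\rho^2/2}\,(r+\rho^2)}{(1+\|y\|^2)^{(r+1)/2}},\qquad \rho=\sum_ay_a .$$

**Lemma 6.** *Let $\frac12k^{1/4}\le r\le\sqrt k$ and $z=y/\rho$. For the diagonal LP, w.h.p.*
$$k\Psi(\tau)=(1+o(1))r,\quad (r+1)\|z\|^2\le3,\quad \rho^2\tau^2\le r+r^{3/4},\quad \rho^2(\tau^2+3)\ge r-r^{3/4}. \tag{5}$$

**Proof.** The third claim follows from (1). By Lemma 5, $\tau\to\infty$ in probability, and so $\rho^2=o(r)$ w.h.p.

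Given $y$, the logarithm of the density of $\tau$ has second derivative at most $-r$. Integration by parts gives $\mathbb E[(\tau-\hat\tau)^2\mid y]\le1/r$, where the mode $\hat\tau$ satisfies
$$(k-r)\varphi(\hat\tau)/\Phi(\hat\tau)=(r+\rho^2)\hat\tau-1/\hat\tau .$$
Thus w.h.p. $k\Psi(\hat\tau)\sim r$ and $\hat\tau=O(\sqrt{\log k})$. Since $\hat\tau|\tau-\hat\tau|\to0$ in probability, the first claim follows.

Given $(\tau,\rho)$, the density of $z$ on the simplex decreases with $\|z\|$. So $\|z\|$ is stochastically smaller than for a uniform point of the simplex, for which $r\|z\|^2\to2$ in probability. This gives the second claim.

Finally, fix $(\tau,z)$ with $(r+1)\|z\|^2\le3$. The density of $\rho$ is an increasing function times $\rho^{r-1}e^{-(\tau^2+3)\rho^2/2}$. Hence $\rho^2(\tau^2+3)$ stochastically dominates a $\chi^2_r$ variable, which gives the last claim. ∎

The off-diagonal entries enter through three functions of $\tau$:
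$$p=\Psi(\sqrt2\,\tau),\qquad b=\frac{e^{-\tau^2}}{2\sqrt\pi\,\tau},\qquad \Lambda=\frac{k^2\varphi(\tau)\,b}{\tau^3}.$$
Here $p$ is the probability that a Gaussian off-diagonal entry exceeds $\tau$. As $\tau\to\infty$, the expansion of the normal tail gives
$$p=b\Big(1-\frac1{2\tau^2}+O(\tau^{-4})\Big),\qquad b\sim\sqrt\pi\,\tau\Psi(\tau)^2,\qquad \Lambda\sim\frac{\sqrt\pi\,(k\Psi(\tau))^3}{k\tau}. \tag{6}$$

**Lemma 7.** *Let $\tau=\tau(k)$ be deterministic, with $k^3e^{-5\tau^2/2}\to0$. Let $H$ be standard Gaussian in $\mathcal S^l$, where $l\le k$. Then*
$$\Pr(\tau E-H\text{ is strictly copositive})\ge\Phi(\tau)^l\exp\big(-(\tfrac12+o(1))\Lambda-o(1)\big).$$

**Proof.** Put $X=\tau E-H$ and condition on all $X_{ii}>0$, an event of probability $\Phi(\tau)^l$. The entries remain independent. Let $w_{ij}=\max(-X_{ij},0)$, and join $i$ and $j$ by an edge if $w_{ij}>0$. Consider the bad events

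- $\mathcal B_{ij}$: $X_{ij}\le-\sqrt{X_{ii}X_{jj}}$;
- $\mathcal B_i$: $X_{ii}\le\sum_jw_{ij}$, and $i$ lies on a path with two edges.

If none occurs, every component of the graph gives a strictly copositive submatrix. For components of size at least three this follows from diagonal dominance. Then $X$ is strictly copositive.

All bad events are decreasing in the entries of $X$. By Harris' inequality [Har60], increasing events of independent variables are positively correlated. So the probability of avoiding all bad events is at least the product of the individual probabilities of avoiding them.

We have $\Pr(X_{ii}\le t)\le2e^{-\tau^2/2+\tau t}$ and
$$\mathbb E[e^{\tau w_{ij}};\,w_{ij}>0]\le\mathbb E\,e^{2\tau(H_{ij}-\tau)}=e^{-\tau^2}.$$
At most $2k^2$ two-edge paths contain $i$. Therefore
$$\sum_i\Pr(\mathcal B_i)\le4k^3e^{-5\tau^2/2}(1+e^{-\tau^2})^k=o(1).$$

Next, $\Pr(X_{ij}\le-t)\le pe^{-2\tau t}$ for $t\ge0$. The density of $X_{ii}$ at $a$ is at most $e^{\tau a}\varphi(\tau)/\Phi(\tau)$. Distinguishing which diagonal entry is smaller, we get
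$$\Pr(\mathcal B_{ij})\le\frac{2p\varphi(\tau)}{\Phi(\tau)}\,\mathbb E\,h(X_{jj}),$$
where
$$h(t)=\int_0^te^{\tau a-2\tau\sqrt{at}}\,da=\frac2{\tau^2t}\int_0^{\tau t}s\,e^{-2s+s^2/(\tau t)}\,ds .$$
The last integrand is at most $se^{-s}$. Dominated convergence gives $h(t)\sim1/(2\tau^2t)$ uniformly for $t\ge\tau/2$. Also, $h(t)\le t$ and $\Pr(X_{jj}<\tau/2)\le2e^{-\tau^2/8}$.

Since $X_{jj}/\tau\to1$ in probability, $\mathbb E\,h(X_{jj})\sim1/(2\tau^3)$. Hence $\Pr(\mathcal B_{ij})\le(1+o(1))\Lambda/k^2=o(1)$. There are at most $k^2/2$ pairs, and the lemma follows. ∎

We say that $M$ *splits* along a partition of the indices if all entries between different parts are negative. Then $\Pi(M)$ is the direct sum of the projections of the diagonal blocks. Indeed, this direct sum $Y$ is completely positive, and $Y-M$ is copositive and orthogonal to $Y$. Splitting is an open condition. So $\Pi'$ acts block by block and vanishes on the entries between blocks.

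We need three kinds of blocks.

- An *inactive block* is the negative of a strictly copositive matrix. Here $Y=0$ and $\Pi'=0$.
- A *single* is a positive $1\times1$ block. Here $X=0$ and $\Pi'=1$, and we put $u=1$.
- A *pair* is a $2\times2$ block $\eta\,uu^T-s\,\tilde u\tilde u^T$ on an ordered pair of indices. Here $\eta,s>0$, $u=(\cos\alpha,\sin\alpha)^T$, $\tilde u=(-\sin\alpha,\cos\alpha)^T$ and $0<\alpha<\pi/4$.

The index of a single, or the first index of a pair, is its *head*.

On a pair, $Y=\eta\,uu^T$ and $X=s\,\tilde u\tilde u^T$. Differentiation gives
$$dM=uu^Td\eta-\tilde u\tilde u^Tds+(\eta+s)(u\tilde u^T+\tilde uu^T)\,d\alpha.$$
So the volume element is $\sqrt2(\eta+s)\,d\eta\,ds\,d\alpha$, and $\Pi'$ has the eigenvalues $1$, $\eta/(\eta+s)$ and $0$. With $\sigma=\sin2\alpha$, we have on this block
$$\langle E,Y\rangle=\eta(1+\sigma),\qquad \|\tau E-X\|^2=4\tau^2-2\tau s(1-\sigma)+s^2.$$
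Multiply the Gaussian factor, the volume element and the pair's factor in $\pi_S$. The result is
$$\eta\,g\,d\eta\,ds\,d\alpha\ \text{ if $S$ contains the middle eigenvector},\qquad s\,g\,d\eta\,ds\,d\alpha\ \text{ otherwise}, \tag{7}$$
where
$$g=2\tau\,\varphi(\tau)\,b\;e^{-\tau^2\sigma+\tau^2\sigma^2/2}\,\varphi\big(s-\tau(1-\sigma)\big).$$

Now replace $\eta$ by $y=\eta(1+\sigma)$ and integrate out $s$ and $\alpha$. We use $2\,d\alpha\ge d\sigma$ and $\int_0^\infty s\varphi(s-a)\,ds\ge a$. The second case of (7) gives
$$\iint\frac{s\,g}{1+\sigma}\,ds\,d\alpha\ \ge\ \varphi(\tau)\,b\,\tau^2\int_0^\infty(1-2\sigma)\Big(1+\frac{\tau^2\sigma^2}2\Big)e^{-\tau^2\sigma}d\sigma=\varphi(\tau)\,\beta, \tag{8}$$
with $\beta=b(1-\tau^{-2}-6\tau^{-4})$. Extending the integral to infinity is allowed because its integrand is negative for $\sigma>1/2$. As $\tau\to\infty$, the first case gives
$$\iint\frac{y\,g}{(1+\sigma)^2}\,ds\,d\alpha\ \ge\ (1-o(1))\,\varphi(\tau)\,\frac{yb}\tau . \tag{9}$$

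Let $\mathcal E_{d,j}$ be the event that $M$ splits into one inactive block, $j$ pairs and $n-d-j$ singles. Put $\mathcal E_d=\bigcup_j\mathcal E_{d,j}$.

**Lemma 8.** *The events $\mathcal E_{d,j}$ are disjoint, and $\dim G(Y)=n-d$ on $\mathcal E_d$. Almost surely on $\mathcal E_0$, the maximizer is of first order and stable.*

**Proof.** Let $u_1,\dots,u_{n-d}\in\mathbb R^k_+$ be the vectors $u$ of the singles and pairs. Their multiples are the only nonnegative zeros of $X$. They have disjoint supports, and $Y$ is a positive combination of the $u_au_a^T$. Thus $G(Y)=\operatorname{cone}\{u_au_a^T\}$ has dimension $n-d$, and $Y$ determines $d$ and $j$.

Let $d=0$. By Proposition 4, the vectors $A^*(u_au_a^T)$ almost surely form a basis of $\mathbb R^n$. A matrix near $E-A\bar x=X/\tau$ is copositive exactly when its $n$ blocks on the singles and pairs have nonnegative determinants. The gradients of these determinants are positive multiples of the $u_au_a^T$.

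By the implicit function theorem, all nearby data admit a nearby feasible point at which the $n$ determinants vanish. The kernel vectors of the blocks stay positive. The coefficients of $c$ in the perturbed basis also stay positive. Now (F2) applies to the given data and to all nearby data. ∎

**Theorem 9.** *If $\lambda_k\to\lambda<\infty$, then $\Pr(\mathcal E_d)\to e^{-\lambda}\lambda^d/d!$ for every $d\ge0$. If moreover $\lambda>0$, then w.h.p. $k\Psi(v)\ge n/8$.*

**Proof.** By passing to subsequences, assume that $\mu_k\to\mu\in[0,\infty]$, and that either always $n\le k^{1/4}$ or always $n>k^{1/4}$. Fix $d$, taking $d=0$ if $\lambda=0$. Put $r=n-d$.

Let $\mathcal T$ be the set of $(\tau,y)$ with $k\Psi(\tau)\le2r\log k$ which, in the case $n>k^{1/4}$, also satisfy (5). Lemmas 5 and 6 give $\int_{\mathcal T}\ell_r\to1$. Uniformly on $\mathcal T$,
$$e^{-\tau^2/2}\le k^{-2/3+o(1)},\quad \Lambda\to\lambda,\quad \frac{rkb}{\tau^2}\to\lambda,\quad rkb\to\mu,\quad rkb=O(\log k). \tag{10}$$
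For $n\le k^{1/4}$, this holds because (6) bounds $\Lambda$ and $rkb$ by $k^{-1/4+o(1)}$. For $n>k^{1/4}$, it follows from (6), $k\Psi(\tau)\sim n$ and $\tau^2\sim2\log(k/n)$. Note that $\tau^2\sim\frac43\log k$ whenever $\mu>0$.

Let $0\le i\le\log^2k$. To obtain the terms of (3) on $\mathcal E_{d,d+i}$, choose

- the $r$ heads;
- $d$ of these as heads of the pairs whose middle eigenvector lies in $S$;
- $i$ of the remaining heads as heads of the other pairs;
- distinct second indices for all $d+i$ pairs, in $(1-o(1))k^{d+i}$ ways.

Let $y_a$ be the sum of the entries of $Y$ on the $a$th single or pair. Then $\rho=\sum_a y_a$, $\|Y\|\le\|y\|$ and $\|E_S\|^2\ge r$.

We integrate over all variables except $(\tau,y)\in\mathcal T$. A single contributes $\varphi(\tau)$, and a pair contributes (8) or (9). The entries between blocks contribute at least
$$(1-p)^{(r+d+i)k}=(1-o(1))e^{-rkp}.$$
By Lemma 7 and (10), the inactive block contributes at least $(1-o(1))\Phi(\tau)^{k-r}e^{-\Lambda/2}$.

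Write $e_d$ for the $d$th elementary symmetric polynomial. Using $a_n\ge r^{d/2}a_r$, we get, uniformly in $i$,
$$\Pr(\mathcal E_{d,d+i})\ge(1-o(1))\int_{\mathcal T}\ell_r\left[\frac{e_d(y)\,(\sqrt r\,kb/\tau)^d}{(1+\|y\|^2)^{d/2}}\right]\left[\binom{r-d}i(k\beta)^ie^{-rkp}\right]e^{-\Lambda/2}\,d\tau\,dy. \tag{11}$$

The first bracket is $1$ for $d=0$. For $d\ge1$, (5) gives $\rho\sim\sqrt r/\tau$ and $\|y\|\to0$. Also,
$$1-\tbinom d2\|z\|^2\le d!\,e_d(z)\le1 .$$
So the first bracket tends to $\lambda^d/d!$.

Sum the second bracket over $i\le\log^2k$. The omitted terms are the upper tail of a binomial distribution with mean $O(\log k)$, which is negligible by Markov's inequality. By (6) and (10), the sum is
$$(1-o(1))(1+k\beta)^{r-d}e^{-rkp}=\exp\big(rk(\beta-p)+o(1)\big)\to e^{-\lambda/2}.$$
The last factor in (11) also tends to $e^{-\lambda/2}$. Hence
$$\liminf\Pr(\mathcal E_d)\ge e^{-\lambda}\lambda^d/d!.$$
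The events are disjoint and these bounds sum to $1$. Therefore every bound is a limit.

We integrated over $\mathcal T$ only. So for $\lambda>0$ the copositive program itself satisfies, w.h.p.,
$$k\Psi(\tau)\sim n,\qquad \rho^2(\tau^2+3)\ge n-2n^{3/4}.$$
Together with $\|c\|^2\le n+n^{3/4}$, this gives $v^2\le\tau^2+4$. Thus $k\Psi(v)\ge(e^{-2}-o(1))n\ge n/8$. ∎

Theorem 9 and Lemma 8 prove Theorem 2(b). With (F1) and Lemma 3, they also prove Theorem 2(a) when $\lambda_k$ has a finite limit.

## 3 Loss of first order maximizers

Above the threshold we do not describe the solution. Instead we compare $f_{k,n}$ with $f_{k,n+1}$ and $f_{k+2,n+1}$, each of which has mass at most $1$. The first comparison excludes first order solutions with many suitable pairs. The second excludes those with few.

**Lemma 10.** *Let $\lambda_k\to\infty$ and $n\le\sqrt k/\log k$. Then $\Lambda(1-p)^{2k}\to\infty$ in probability, and $\|Y\|$ is bounded in probability.*

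**Proof.** Fix $\lambda>0$ and choose $n_0(k)\le n$ for which the corresponding parameter $\lambda_k$ tends to $\lambda$. The maximum in (2) does not increase with the number of variables. By (1), Lemma 5 and Theorem 9, w.h.p.
$$n_0/8\le k\Psi(v)\le k\Psi(\tau)\le2\sqrt k .$$
In particular, $\tau\asymp\sqrt{\log k}$ and, by (6), $kp=O(\sqrt{\log k})$. Since $\Lambda$ decreases with $\tau$, (6) also gives $\Lambda\ge\lambda/512-o(1)$. As $\lambda$ was arbitrary, $\Lambda\to\infty$ in probability.

If $kp\le1$, then $(1-p)^{2k}$ is bounded away from $0$. If $kp>1$, then $\Lambda\ge k^{1/2-o(1)}$ and $(1-p)^{2k}=k^{-o(1)}$. This proves the first claim.

The matrix deviation inequality [LMPV17] states that for a bounded set $\mathcal C$ and a standard Gaussian $H$,
$$\mathbb E\sup_{Z\in\mathcal C}\big|\,\|A^*Z\|-\sqrt n\,\|Z\|\,\big|\le C\,\mathbb E\sup_{Z\in\mathcal C}|\langle H,Z\rangle| ,$$
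with an absolute constant $C$. Take $\mathcal C=\{Z\in\mathcal{CP}^k:\langle E,Z\rangle=1\}$. The right-hand side is then at most $C\,\mathbb E\max_{i,j}|H_{ij}|=O(\sqrt{\log k})$.

Let $\zeta$ be the supremum on the left. Taking $Z=Y/\rho$ and using (1), we get
$$\sqrt n\,\|Y\|\le\|c\|+\rho\zeta\le\|c\|(1+\zeta/\tau).$$
Both $\|c\|/\sqrt n$ and $\zeta/\tau$ are bounded in probability. ∎

**Theorem 11.** *If $\lambda_k\to\infty$ and $n\le\sqrt k/\log k$, then w.h.p. $(P)$ has no first order maximizer.*

**Proof.** For $\Delta\in\operatorname{span}G(Y)$ and small $|t|$, we have $\Pi(M+t\Delta)=Y+t\Delta$. So, by (F1) and Lemma 3, first order almost surely forces the eigenvalue $1$ of $\Pi'$ to have multiplicity at least $n$. The density (3) vanishes if the multiplicity exceeds $n$.

Fix $R,L\ge1$. Let $\mathcal F$ be the set of $(\tau,M)$ where this multiplicity equals $n$ and
$$\tau\ge2,\qquad\tau\rho\le2\sqrt n,\qquad\|Y\|\le R,\qquad\Lambda(1-p)^{2k}\ge L^2 .$$
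We show that $\Pr(\mathcal F)\le C_R/L$, where $C_R$ depends only on $R$. By (1) and Lemmas 5 and 10, the theorem then follows on letting $k$, $L$ and $R$ tend to infinity, in this order.

Call an ordered pair of indices *marked* if $M$ splits into these two indices and the rest, and their block is a pair with
$$\tau/2\le s\le2\tau,\qquad\sigma\le\tau^{-2},\qquad1\le\tau\sqrt n\,\eta\le2 .$$
Let $N(\tau,M)$ be the number of marked pairs. We use the same definition, with the same $n$, for matrices of order $k+2$.

*Many marked pairs.* On $\mathcal F$, the sum in $f_{k,n}$ has a single term $S$. Adding the middle eigenvector of a marked pair to $S$ gives a term of $f_{k,n+1}$. This multiplies $\pi_S$ by $\eta/s\ge1/(2\tau^2\sqrt n)$ and does not decrease $\|E_S\|$. Hence
$$f_{k,n+1}\ge\frac{N}{2\tau^2\sqrt{1+R^2}}\,f_{k,n}\quad\text{on }\mathcal F .$$
Integration gives
$$\Pr(\mathcal F,\ N\ge L\tau^2)\le2\sqrt{1+R^2}/L. \tag{12}$$

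*Few marked pairs.* Let $(\tau,M)\in\mathcal F$ with $N<L\tau^2$. Consider all $M^+\in\mathcal S^{k+2}$ with leading block $M$ for which $(k+1,k+2)$ is marked. They satisfy
$$N(\tau,M^+)=N(\tau,M)+1\le2L\tau^2.$$
The sum in $f_{k+2,n+1}(\tau,M^+)$ again has a single term. We compare its factors with those of $f_{k,n}(\tau,M)$.

- The constant grows by a factor of at least $\sqrt n$, and $\|E_S\|^2+\rho^2$ does not decrease.
- The product $\tau\rho\le2\sqrt n$ grows by at most $4/\sqrt n$. Also, $\|Y\|^2\le R^2$ grows by $\eta^2\le1/n$. So the fraction in (3) shrinks by at most a factor depending on $R$.
- Integration over the $2k$ new entries between blocks gives $(1-p)^{2k}$.
- The new pair contributes $\int s\,g\,d\eta\,ds\,d\alpha$ over the marked range, by (7). The formula for $g$ bounds this below by an absolute positive constant times $\varphi(\tau)b/(\tau\sqrt n)$.

Thus, for some $\delta_R>0$, integration over these extensions gives
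$$\int\frac{f_{k+2,n+1}(\tau,M^+)}{N(\tau,M^+)}\ \ge\ \delta_R\,\frac{\varphi(\tau)\,b\,(1-p)^{2k}}{L\tau^3}\,f_{k,n}(\tau,M)\ \ge\ \frac{\delta_RL}{k^2}\,f_{k,n}(\tau,M).$$

The density $f_{k+2,n+1}$ is invariant under permutations of the indices. Moreover, the weights $1/N$ of all marked pairs sum to at most $1$. So the integral of $f_{k+2,n+1}/N$ over all $(\tau,M^+)$ with $(k+1,k+2)$ marked is at most $1/((k+2)(k+1))$. It follows that
$$\Pr(\mathcal F,\ N<L\tau^2)\le1/(\delta_RL).$$
Together with (12), this proves the bound on $\Pr(\mathcal F)$. ∎

Every subsequence has a further subsequence along which $\lambda_k$ converges in $[0,\infty]$. Hence Theorem 2(a) is proved.

## 4 First order minimizers of the dual

It remains to decide when the dual solution is of first order as well. One pair is enough to prevent this.

**Lemma 12.** *Almost surely on $\mathcal E_{0,j}$, the minimizer $Y$ is of first order if and only if $j=0$.*

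**Proof.** For dual feasible $Y'$ we have $\langle E,Y'-Y\rangle=\langle X,Y'\rangle/\tau$. As in Lemma 8, the vectors $A^*(u_au_a^T)$ form a basis.

Let $j=0$. The matrix $X$ is strictly copositive on the inactive block and positive between blocks. So $\langle X,Y'\rangle$ is at least a positive constant times the sum of all entries of $Y'$ other than the $n$ diagonal entries at the singles. These other entries are nonnegative, and they vanish for $Y$. The equation $A^*(Y'-Y)=0$ expresses the remaining $n$ entries of $Y'-Y$ linearly in terms of them. Hence $Y$ is of first order.

Let $j\ge1$. Rotate the vector $u_a$ of one pair through a small angle $t$. By the basis property, the $n$ positive coefficients can be adjusted smoothly to give a feasible $Y(t)$. Then $\langle X,Y(t)\rangle=O(t^2)$, while $\|Y(t)-Y\|$ is at least a positive multiple of $|t|$. So $Y$ is not of first order. ∎

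**Proof of Theorem 2(c).** Pass to a subsequence with $\lambda_k\to\lambda$ and $\mu_k\to\mu$ in $[0,\infty]$. If $\lambda=\infty$, apply Theorem 11.

Otherwise use (11) with $d=0$. Its term $i=0$ tends to $e^{-\mu}$, since $\lambda=0$ whenever $\mu<\infty$. The sum of the terms with $i\ge1$ therefore tends to $e^{-\lambda}-e^{-\mu}$. As $\Pr(\mathcal E_0)\to e^{-\lambda}$, these two lower bounds force $\Pr(\mathcal E_{0,0})\to e^{-\mu}$.

By Theorem 9, w.h.p. one of the events $\mathcal E_{d,j}$ occurs. By (F1) and Lemmas 8 and 12, both solutions are then of first order exactly when $d=j=0$. ∎

**Remark 13.** Suppose $k^{1/3}(\log k)^{-1/6}\ll n\ll k^{1/3}(\log k)^{1/6}$. Then w.h.p. $\mathcal E_{0,j}$ occurs with $j\ge1$, and only $n-j$ diagonal constraints are active. The maximizer is thus stable and of first order without being a vertex of the diagonal LP.

## References

[AB15] D. Amelunxen and P. Bürgisser. Intrinsic volumes of symmetric cones and applications in convex programming. *Math. Program.* 149, 2015.

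[ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[BDL11] J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* 36, 2011.

[Bor87] K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis.* Springer, 1987.

[Che26] X. Chen. Singleton optimality in standard quadratic programs with the GOE. arXiv:2605.18620, 2026.

[CP21] X. Chen and B. Pittel. On sparsity of the solution to a random quadratic optimization problem. *Math. Program.* 186, 2021.

[CPZ13] X. Chen, J. Peng, and S. Zhang. Sparse solutions to random standard quadratic optimization problems. *Math. Program.* 141, 2013.

[DJS15] M. Dür, B. Jargalsaikhan, and G. Still. First order solutions in conic programming. *Math. Methods Oper. Res.* 82, 2015. Statement numbers refer to the thesis version, Chapter 4, "Order of maximizers".

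[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[LMPV17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, Springer, 2017.

[RS63] A. Rényi and R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 2, 1963.

[Wen62] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
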